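\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\E{\mathbb{E}}
\renewcommand\Pr{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\A{\mathcal{A}}
\renewcommand\S{\mathcal{S}}
\newcommand\G{\mathcal{G}}
\newcommand\K{\mathcal{K}}
\newcommand\B{\mathcal{B}}
\newcommand\M{\mathcal{M}}
\newcommand\1{\mathbf{1}}
\newcommand{\argmax}{\mathop{\mathrm{argmax}}}
\newcommand{\norm}[1]{\lVert #1 \rVert_\infty}
\newcommand{\estat}{\varepsilon_{\mathrm{stat}}}
\newcommand{\eeval}{\varepsilon_{\mathrm{eval}}}
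\newcommand{\eext}{\varepsilon_{\mathrm{ext}}}
\newcommand{\ebias}{\varepsilon_{\mathrm{bias}}}

\title{Natural Policy Gradient with Optimal Localization Error in Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cooperative multi-agent reinforcement learning, agents placed on a graph maximize their average reward while each of them sees only the agents within a range $r$. Existing guarantees with respect to the centralized optimum either contain a bias that need not vanish or concern a strongly regularized objective. We design a decentralized Natural Policy Gradient algorithm for the unregularized problem that has no such bias. Under a Dobrushin condition on the dynamics, and with no condition on the policy, it converges linearly at a dimension-free rate, up to a localization error proportional to an explicit parameter of the graph. For nearest-neighbor dynamics on graphs of bounded degree, $O(\epsilon^{-2})$ samples bring it within $\epsilon$ of this error, uniformly in $r$ and in the number of agents. We prove a matching lower bound, valid for all policies of range $r$, on every graph and for every $r$. The optimal error is of order $1/r$ on grids, and it vanishes uniformly over a family of bounded-degree graphs exactly when the family is hyperfinite.
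\end{abstract}

\section{Introduction}

Many sequential decision problems are posed on networks. Traffic lights, sensors and servers each control a small part of a system whose dynamics are unknown, and they are judged by the performance of the whole. Cooperative multi-agent reinforcement learning (MARL) describes such a system as a Markov Decision Process (MDP) whose states and actions have one coordinate per agent.

The size of this MDP is exponential in the number of agents, and an agent can usually exchange information only with those within some range $r$. One therefore looks for algorithms that respect this range and whose guarantees are \emph{dimension-free}, meaning that they do not deteriorate as the network grows. Natural Policy Gradient (NPG) \citep{kakade} is a good starting point, because its iteration complexity is almost insensitive to the size of the MDP \citep{agarwal}.

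Decay of correlations has been the main tool for making policy gradient methods local. It yields convergence to \emph{stationary} points \citep{qu20,qu22,lin,wang}, and convergence to the optimum of an objective with sufficiently strong \emph{entropy regularization} \citep{zhang23,zhang26}. For the original objective, \citet{ar} compare a decentralized NPG method with the centralized optimal policy. After $T$ iterations, their bound consists of a term of order $T^{-1/2}$, a statistical error, a localization error that is exponentially small in $r$, and a bias. The bias contains the effect of an agent's actions on the rewards of its neighbors, and it need not become small with more iterations, more samples, a longer range or a richer parameterization. The bounds of \citet{jin} have a similar floor. These results leave open how close to the unregularized optimum local agents can get, and whether they can learn to get there.\footnote{Remark \ref{rem:comparison} compares our results with these works in detail.}

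In this paper, we answer both questions. We partition the agents into blocks of small diameter and let each block run NPG on a local model, assembled from the estimates of individual agents. The resulting guarantee has no bias term, its optimization error decreases geometrically in $T$, and for nearest-neighbor dynamics its sample complexity is $O(\epsilon^{-2})$, against $O(\epsilon^{-6})$ in \citet{ar}. What remains is a localization error proportional to a parameter $\chi_r$, which measures how well the graph can be cut into pieces of diameter $r$. On every graph and for every $r$, we show that no policy of range $r$ has a worst-case error of smaller order. The upper bound rests on the fact that \emph{optimal} value functions inherit the decay of correlations of the dynamics, even when optimal policies react sharply to distant agents. We therefore never need a decay property for the iterates of the algorithm.

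Our approach belongs to a wider literature on solving large problems by cutting a graph into small pieces, which includes approximation schemes on planar graphs \citep{baker}, inference in graphical models \citep{jung}, and upper bounds for multi-agent planning \citep{oliehoek}. Our lower bounds are in the tradition of \citet{linial}. They are closest to the work of \citet{hrt}, who show that hyperfiniteness governs the efficiency of local play in a one-shot coordination game.

Section \ref{sec:setting} introduces the model, the parameter $\chi_r$ and the decay property. Section \ref{sec:npg} recalls the guarantee of \citet{ar} and shows why its bias cannot simply be dropped. Section \ref{sec:main} presents the algorithm and the main results. The proofs are in the Appendix.

\section{Setting}
\label{sec:setting}

Let $\G=(\K,\mathcal E)$ be a connected graph on $K\geq2$ agents, with graph distance $d$. Write $N_k^r=\{j:d(k,j)\leq r\}$ and $n_r=\max_k|N_k^r|$, and let $\1_J\in\{0,1\}^\K$ be the indicator vector of $J\subseteq\K$. Agent $k$ has a finite state space $\S_k$, a finite action space $\A_k$ and a reward function $R_k:\S_k\times\A_k\to[0,1]$. We set $S=\max_k|\S_k|$, $A=\max_k|\A_k|$, $\S_J=\prod_{k\in J}\S_k$ and $\A_J=\prod_{k\in J}\A_k$. A global state-action pair is written $z=(s,a)$, with coordinates $z_k=(s_k,a_k)$. Transitions have the form $P(s'|z)=\prod_kP_k(s'_k|z)$.

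For a discount factor $\gamma\in(0,1)$ and a policy $\pi$, let
\[
V_k^\pi(s)=\E\Big[\sum_{t\geq0}\gamma^tR_k(z_k(t))\,\Big|\,\pi,\ s(0)=s\Big],\qquad V^\pi=\frac1K\sum_{k\in\K}V_k^\pi .
\]
The optimal value $V^\star$ is the supremum of $V^\pi$ over all policies, including centralized ones. We write $V(\mu)=\E_{s\sim\mu}V(s)$ for a starting distribution $\mu$.

\begin{definition}
\label{def:local}
A policy is $r$-local if each action $a_k(t)$ is a function of $s_{N_k^r}(t)$, of the global trajectory before time $t$, and of a random seed that is shared by all agents and is independent of the starting state and of the transition noise.
\end{definition}

Our lower bounds hold for this whole class. They allow the policy to depend on the true model, and training data can be included in the seed. Our algorithm returns a much simpler policy, in which $a_k(t)$ is a fixed function of $s_{N_k^r}(t)$.

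\subsection{Model Assumptions}

We use the Dobrushin-type condition of \citet{ar}. Here $TV$ is the total variation distance.

\begin{assumption}[Spatial Decay of Correlation for the Dynamics]
\label{ass:dobr}
Let $C_{kj}$ be the maximum of $TV(P_k(\cdot|z),P_k(\cdot|z'))$ over pairs $z,z'$ that agree outside $\{j\}$. There are $\beta,\rho>0$ such that
\[
\max_{k\in\K}\sum_{j\in\K}e^{\beta d(k,j)}C_{kj}\leq\rho .
\]
\end{assumption}

\citet{ar} also require $\gamma\rho<1$, together with two assumptions on the policy class. We keep $\gamma\rho<1$ in Theorem \ref{thm:main} and remove it in Theorem \ref{thm:strong}. We call the dynamics \emph{nearest-neighbor} if each $P_k$ depends only on $z_{N_k^1}$. On a graph of maximum degree $\Delta$, all such dynamics satisfy Assumption \ref{ass:dobr} with $\beta=1$ and $\rho=1+e\Delta$.

\subsection{Graph Partitions}

Let $\B$ be a random partition of $\K$ into blocks, and let $B(k)$ be the block of agent $k$. We say that $\B$ is \emph{$r$-bounded} if $B(k)\subseteq N_k^r$ for all $k$, almost surely. We say that it is \emph{$\alpha$-padded} if $\Pr(N_k^m\not\subseteq B(k))\leq\alpha m$ for all $k$ and all integers $m\geq1$.

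\begin{definition}
\label{def:chi}
The separation of a random partition $\B$ is
\[
\chi(\B)=\frac1K\sum_{k\in\K}\max_{j\in\K}\,e^{-\beta d(k,j)}\,\Pr(j\notin B(k)).
\]
We denote by $\chi_r$ its minimum over the laws of $r$-bounded partitions.
\end{definition}

The number $\chi_r$ depends only on $\G$, $\beta$ and $r$. Following \citet{elek}, a family of graphs is \emph{hyperfinite} if for each $\epsilon>0$ there is an $M$ such that every member can be split into components of size at most $M$ by deleting at most $\epsilon K$ edges. The next proposition translates known constructions into bounds on $\chi_r$.

\begin{proposition}
\label{prop:geometry}
Every $\alpha$-padded partition satisfies $\chi(\B)\leq\alpha/(e\beta)$. For $r\geq2$, there is an $r$-bounded $\alpha$-padded partition with
\begin{enumerate}
\item $\alpha=2D^2/r$, if $\G$ is a grid $\{1,\dots,n\}^D$;
\item $\alpha=O(h/r)$, if the complete graph on $h$ vertices is not a minor of $\G$, which covers trees and planar graphs;
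\item $\alpha=3(1+2\log n_r)/r$, for any $\G$.
\end{enumerate}
On a family of graphs of bounded degree, $\chi_r\to0$ uniformly as $r\to\infty$ if and only if the family is hyperfinite.
\end{proposition}

\subsection{Exponential Decay for Optimal Values}

Fix an arbitrary reference pair $(s^0,a^0)$ and an integer width $w\geq0$. For $B\subseteq\K$, let $B^+=\bigcup_{k\in B}N_k^w$. For $x\in\S_{B^+}$ and $u\in\A_B$, let $[x,u]$ be the global pair obtained by completing $x$ with $s^0$ and $u$ with $a^0$.

\begin{definition}
The local MDP $\M_B$ has states $\S_{B^+}$, actions $\A_B$, discount factor $\gamma$, and
\[
P_B(x'|x,u)=\prod_{i\in B^+}P_i(x'_i\,|\,[x,u]),\qquad R_B(x,u)=\sum_{k\in B}R_k(x_k,u_k).
\]
Its optimal value function and optimal Q-function are $V_B^\star$ and $Q_B^\star$.
\end{definition}

We measure the regularity of $V_B^\star$ through the function
\[
\Phi_B(y)=\sum_{k\in B}\sum_{t\geq0}\gamma^t\min\{1,(C^ty)_k\},\qquad y\in[0,\infty)^\K,
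\]
which is concave and nondecreasing in each coordinate.

\begin{proposition}
\label{prop:decay}
If $x,x'\in\S_{B^+}$ agree outside $J$, then
\[
|V_B^\star(x)-V_B^\star(x')|\leq\Phi_B(\1_J).
\]
If Assumption \ref{ass:dobr} holds with $\gamma\rho<1$, then $\Phi_B(\1_J)\leq\frac1{1-\gamma\rho}\sum_{k\in B}e^{-\beta d(k,J)}$.
\end{proposition}

This is a network version of the principle that Lipschitz MDPs have Lipschitz optimal values \citep{hinderer}. It concerns the total value of a block. Decay of the individual values $V_k^\pi$ is a different property, which depends on how sensitive $\pi$ is to the state \citep{ar,chakraborty}.

\section{Natural Policy Gradient}
\label{sec:npg}

For a softmax policy $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, an NPG step is equivalent to $\theta^{(t+1)}=\theta^{(t)}+\eta_tQ^{(t)}$, where $Q^{(t)}$ is the Q-function of the current policy. Replacing $Q^{(t)}$ by a linear fit gives the corresponding method for log-linear policies \citep{agarwal}.

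In the decentralized version of \citet{ar}, agent $k$ fits a localized advantage function of its own reward by a linear function of $\nabla\log\pi_{\theta_k}(a_k|s_{N_k^r})$. Their main theorem states that
\begin{equation}
\label{eq:old}
\begin{aligned}
\E\Big[\min_{t<T}\{V^\star(\mu)-V^{(t)}(\mu)\}\Big]\leq{}&\frac W{1-\gamma}\sqrt{\frac{2\delta\log A}T}+\sqrt{\frac{\kappa'\estat'}{(1-\gamma)^3}}\\
&+\frac{\sqrt{\ebias}}{1-\gamma}+\frac{c\psi^{r+1}+c'\phi^{r+1}}{1-\gamma}.
\end{aligned}
\end{equation}
Here $W$ bounds the updates, $\delta$ is a smoothness constant, $\kappa'$ is a relative condition number, and $(c,\psi)$ and $(c',\phi)$ describe the exponential decay of the individual Q-functions and value functions. The excess risk $\estat'$ of the fit is $O(N^{-1/2})$ with $N$ samples per iteration. Bringing the first two terms below $\epsilon$ thus takes $O(\epsilon^{-2})$ iterations and $O(\epsilon^{-6})$ samples.

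\subsection{Bias and Limits of Locality in MARL}

The term $\ebias$ in \eqref{eq:old} is the mean squared error of the best fit, evaluated along the optimal policy. The advantage of agent $k$ depends on the actions of its neighbors, whereas the fit depends on no action other than $a_k$. So $\ebias$ need not vanish, even for tabular policies. The next result shows that no algorithm satisfies a dimension-free bound of the form \eqref{eq:old} with this term deleted. We write $\partial J$ for the set of edges with exactly one endpoint in $J$.

\begin{proposition}
\label{prop:binary}
Let $\G$ have maximum degree $\Delta$, let $\beta,\rho>0$, and set $p=\min\{1,\rho/(1+e^\beta)\}$. There is a nearest-neighbor MDP on $\G$ with binary actions, satisfying Assumption \ref{ass:dobr}, and a distribution $\mu$, such that the following hold for every $r$ and every $r$-local policy $\pi$.
\begin{enumerate}
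\item If $\G$ is a grid $\{1,\dots,n\}^D$ with $n\geq4r+6$, then
\[V^\star(\mu)-V^\pi(\mu)\geq\frac{\gamma p}{4(2r+3)}.\]
\item If $|\partial J|\geq h\min\{|J|,K-|J|\}$ for all $J\subseteq\K$, and $K\geq2n_{2r+2}$, then
\[V^\star(\mu)-V^\pi(\mu)\geq\frac{\gamma ph}{4\Delta}.\]
\end{enumerate}
\end{proposition}

However weak the interactions, the worst-case error therefore decays no faster than $1/r$ on long paths, and it does not decay at all on large expanders. A guarantee without bias has to involve the geometry of the network.

\section{Block NPG}
\label{sec:main}

Let $\B$ be a $b$-bounded random partition, with $b+w\leq r$. It is drawn once, before learning, and requires no knowledge of the MDP. Each agent $k$ forms an estimate $\widehat P_k$ of its transition kernel and an estimate $\widehat R_k$ of its reward, with values in $[0,1]$. Let $\widehat\M_B$ be defined as $\M_B$, with these estimates in place of $P_k$ and $R_k$. Algorithm \ref{alg:npg} runs NPG on each $\widehat\M_B$.

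\begin{algorithm}[h]
\caption{Block NPG}
\label{alg:npg}
\KwIn{Partition $\B$; width $w$; estimates $(\widehat P_k,\widehat R_k)_{k\in\K}$; number of iterations $T\geq1$; step sizes $\eta_0=\eta>0$ and $\eta_t=2^{t-1}\eta$ for $t\geq1$.}
\For{$B\in\B$, in parallel}{
Set $\theta_B^{(0)}=0$, and write $\pi_B^{(t)}(u|x)\propto\exp\theta_B^{(t)}(x,u)$\;
\For{$t=0,\dots,T-1$}{
Compute an approximation $q_B^{(t)}$ of the Q-function $Q_B^{(t)}$ of $\pi_B^{(t)}$ in $\widehat\M_B$\;
Set $\theta_B^{(t+1)}=\theta_B^{(t)}+\eta_tq_B^{(t)}$\;
}
Choose $\widehat\pi_B(x)\in\argmax_u\theta_B^{(T)}(x,u)$\;
}
\KwResult{The policy $\widehat\pi$ that plays $a_B=\widehat\pi_B(s_{B^+})$ in every block.}
\end{algorithm}

Since $B^+\subseteq N_k^r$ for every $k\in B$, any member of a block can carry out the computation for that block within the communication range. For the same reason, $\widehat\pi$ is $r$-local.

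To describe how much a block is affected by the actions of the others, let
\[
F_B(z)=\gamma\,\E_{s'\sim P(\cdot|z)}V_B^\star(s'_{B^+}),
\]
and define the \emph{externality}
\[
\eext=\E\Big[\frac1K\sum_{B\in\B}\max_{s,a}\big|F_B(s,a)-F_B\big(s,(a_B,a^0_{\K\setminus B})\big)\big|\Big].
\]

\begin{theorem}
\label{thm:main}
Let Assumption \ref{ass:dobr} hold with $\gamma\rho<1$, and set $\Gamma=\gamma\rho/(1-\gamma\rho)$. Define
\[
\delta_k=\max\Big\{\norm{\widehat R_k-R_k},\ \max_zTV\big(\widehat P_k(\cdot|z),P_k(\cdot|z)\big)\Big\},
\]
and let
\[
\max_{k\in\K}\E[\delta_k]\leq\estat,\qquad\max_{t<T}\E\Big[\frac1K\sum_{B\in\B}\norm{q_B^{(t)}-Q_B^{(t)}}\Big]\leq\eeval .
\]
Then Algorithm \ref{alg:npg}, with $\eta\geq(1-\gamma)\log A$, satisfies
\begin{equation}
\label{eq:main}
\begin{aligned}
\E\norm{V^\star-V^{\widehat\pi}}\leq{}&\frac2{(1-\gamma)^2}\Big(\frac{1+\gamma}2\Big)^{T-1}+\frac{8\,\eeval}{(1-\gamma)^3}+\frac{4\,\estat}{(1-\gamma)^2(1-\gamma\rho)}\\
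&+\underbrace{\frac2{1-\gamma}\min\Big\{\Gamma\chi(\B),\ \eext+\Gamma e^{-\beta(w+1)}\Big\}}_{\text{localization error}}.
\end{aligned}
\end{equation}
In particular, with $w=0$ and a partition attaining $\chi_r$, the localization error is at most $2\Gamma\chi_r/(1-\gamma)$.
\end{theorem}

A block knows $\widehat\M_B$, so it can achieve $\eeval=0$ by solving a linear system. We keep this term to allow for cheaper parametric critics. By Proposition \ref{prop:geometry}, the localization error is $O(1/r)$ on grids and planar graphs, and it tends to zero whenever $n_r$ grows subexponentially.

The second entry of the minimum retains an exponential rate when agents need to observe each other but need not coordinate. For example, let $s_k=(e_k,h_k)$, where $P_k$ depends only on $(e,h_k,a_k)$ and its $e_k$-marginal depends only on $e$. Thus $e$ is an exogenous process on the network. Value iteration in $\M_B$ preserves functions of $(e_{B^+},h_B)$, so $\eext=0$. Singleton blocks with $w=r$ then have localization error at most $2\Gamma e^{-\beta(r+1)}/(1-\gamma)$.

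We turn to $\estat$. Suppose that the network is started $N$ times independently from $z\sim\nu$, and that the rewards and one transition are observed each time. Fix $\ell\leq r$. Agent $k$ takes $\widehat P_k(\cdot|z)$ to be the empirical law of its next state among the samples that agree with $z$ on $N_k^\ell$, and takes $\widehat R_k$ to be the observed reward. Entries with no data are set arbitrarily.

\begin{proposition}
\label{prop:stat}
Let Assumption \ref{ass:dobr} hold. Suppose that, for every $k$, each value of $z_{N_k^\ell}$ has probability at least $\nu_\ell>0$ under $\nu$. Then we can take
\[
\estat=\sqrt{\frac{2\big(S+1+\log(1/\nu_\ell)\big)}{N\nu_\ell}}+\rho e^{-\beta(\ell+1)} .
\]
The last term can be omitted if each $P_k$ depends only on $z_{N_k^\ell}$.
\end{proposition}

For nearest-neighbor dynamics, maximum degree $\Delta$ and uniform $\nu$, we can take $\ell=1$ and $\nu_1=(SA)^{-(\Delta+1)}$. With exact evaluation, the first line of \eqref{eq:main} is then at most $\epsilon\in(0,1)$ for
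\[
T=O\Big(\frac1{1-\gamma}\log\frac2{(1-\gamma)\epsilon}\Big),\qquad N=O\Big(\frac{(SA)^{\Delta+1}(S+\Delta\log(SA))}{(1-\gamma)^4(1-\gamma\rho)^2\,\epsilon^2}\Big).
\]
Here $N$ is the total number of samples. Neither $T$ nor $N$ depends on $K$ or on $r$, even logarithmically.

The next theorem shows that the localization error has the optimal order on each individual graph.

\begin{theorem}
\label{thm:lower}
For every $\G$, every $r\geq0$ and all $\beta,\rho>0$, there is an MDP on $\G$ satisfying Assumption \ref{ass:dobr}, and a distribution $\mu$, such that every $r$-local policy $\pi$ has
\[
V^\star(\mu)-V^\pi(\mu)\geq\frac{\gamma\min\{\rho,2\}}{4(1-\gamma)}\,\chi_r .
\]
The sizes of the individual state and action spaces are bounded in terms of $n_{2r+1}$ and $\chi_r$ alone.
\end{theorem}

For $\rho\leq2$, the upper and lower bounds differ by the factor $8/(1-\gamma\rho)$, whatever the graph and the range. The algorithm also remains valid when the interactions are strong.

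\begin{theorem}
\label{thm:strong}
Consider the setting of Theorem \ref{thm:main} with any $\rho\geq1$, without the condition $\gamma\rho<1$. Let $\B$ be $\alpha$-padded, and choose $\tau\in(0,1]$ such that $\gamma\rho^\tau<1$. Then \eqref{eq:main} holds with its last two terms replaced by
\[
\frac{4\,\estat^\tau}{(1-\gamma)^2(1-\gamma\rho^\tau)}+\frac2{1-\gamma}\min\Big\{\frac{\chi(\B)^\tau}{1-\gamma\rho^\tau},\ \frac{\alpha(1+\log\rho)}{\beta(1-\gamma)^2}\Big\}.
\]
\end{theorem}

Such a $\tau$ always exists, and every partition is $1$-padded. In particular, the localization error is $O(1/r)$ for \emph{every} nearest-neighbor MDP on a grid or on a planar graph of bounded degree.

Applying Theorems \ref{thm:main} and \ref{thm:strong} with the true model, exact evaluation and $T\to\infty$, and combining them with Theorem \ref{thm:lower} and Propositions \ref{prop:geometry} and \ref{prop:binary}, gives the following characterization.

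\begin{corollary}
Fix $\gamma$, $\beta$ and $\rho$. Let $\mathrm{Gap}_r(\G)$ be the supremum, over all $\mu$ and all MDPs on $\G$ satisfying Assumption \ref{ass:dobr}, of $\inf_\pi\{V^\star(\mu)-V^\pi(\mu)\}$, where $\pi$ is $r$-local.
\begin{enumerate}
\item If $\gamma\rho<1$, then $\mathrm{Gap}_r(\G)=\Theta(\chi_r)$, with constants depending only on $\gamma$ and $\rho$.
\item On grids of fixed dimension and side $n\geq4r+6$, $\mathrm{Gap}_r(\G)=\Theta(1/r)$.
\item On a family of graphs of bounded degree, $\mathrm{Gap}_r(\G)\to0$ uniformly as $r\to\infty$ if and only if the family is hyperfinite.
\end{enumerate}
\end{corollary}

\begin{remark}
\label{rem:comparison}
Our results relate to the closest earlier work as follows.
\begin{enumerate}
\item (Optimality) The bound \eqref{eq:old} contains $\ebias$. The bounds of \citet{jin}, who obtain $\widetilde O(\epsilon^{-2})$ sample complexity, contain the total variation distance from the \emph{joint} kernel to a decoupled one, a quantity that accumulates over the whole network. \citet{zhang23} obtain an error polynomial in $1/r$, and \citet{zhang26} obtain global convergence for average rewards, in both cases for strongly regularized objectives. To our knowledge, Theorem \ref{thm:main} is the first dimension-free guarantee under Assumption \ref{ass:dobr} that approaches the unregularized optimum on every bounded-degree family where this is possible. The spurious stationary points of \citet{zhang26} do not arise, because a block updates its joint action in a fully observed model.

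\item (Decay of correlation) We need no decay or smoothness assumption on the policy, and Theorem \ref{thm:strong} also dispenses with weak interactions. The optimality of our localization error is a worst-case statement on each graph. On a particular MDP with very small $\ebias$, the bound \eqref{eq:old} may be smaller than \eqref{eq:main}.

\item (Lower bounds) For a binary coordination game, \citet{hrt} extract a partition from any efficient local strategy, with a square-root loss that \citet{peretz} reduce to a logarithmic factor. The proof of Theorem \ref{thm:lower} also extracts a partition from a policy. By designing the MDP and allowing large action sets, it loses only a constant factor and keeps the same radius.

\item (Methodology) Comparison with a decoupled model is used by \citet{jin}, who also discuss grouping agents. Proposition \ref{prop:decay} is what makes the cost of this comparison an average over agents. Estimating a kernel factor by factor goes back to \citet{kearns}. Linear convergence of single-agent NPG with growing step sizes is known \citep{xiao,johnson,ju}. We include a short proof for our schedule, based on the averaging viewpoint of \citet{vieillard}.

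\item (Computational complexity) Our critic is model-based, whereas that of \citet{ar} is model-free and parametric. Exact evaluation takes time polynomial in $|\S_{B^+}||\A_B|$, which is bounded independently of $K$ for bounded degree but is exponential in $|B^+|$. Appendix \ref{app:hard} shows that, unless $\mathrm P=\mathrm{NP}$, the optimal value cannot be approximated within $\epsilon$ in time polynomial in $K$ and $1/\epsilon$, even on planar graphs.
\end{enumerate}
\end{remark}

\section{Conclusion}

We have shown that, under the Dobrushin condition with $\gamma\rho<1$, the worst-case price of a communication range $r$ is of the order of the graph parameter $\chi_r$. A blockwise form of NPG attains this order, with linear convergence and dimension-free sample complexity. We have not determined the optimal dependence on $1-\gamma\rho$, nor the optimal dependence of the sample complexity on $1-\gamma$. It also remains open whether Theorem \ref{thm:lower} holds on every graph with action sets of constant size.

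\begin{thebibliography}{99}
\small
\bibitem[Abraham et~al.(2014)]{abraham} I.~Abraham, C.~Gavoille, A.~Gupta, O.~Neiman and K.~Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. \emph{STOC}, 2014. arXiv:1311.3048.
\bibitem[Agarwal et~al.(2021)]{agarwal} A.~Agarwal, S.~Kakade, J.~Lee and G.~Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem[Alfano and Rebeschini(2021)]{ar} C.~Alfano and P.~Rebeschini. Dimension-free rates for natural policy gradient in multi-agent reinforcement learning. arXiv:2109.11692, 2021.
\bibitem[Baker(1994)]{baker} B.~Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM}, 1994.
\bibitem[Calinescu et~al.(2005)]{ckr} G.~Calinescu, H.~Karloff and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.}, 2005.
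\bibitem[Chakraborty et~al.(2026)]{chakraborty} S.~Chakraborty, A.~K. Rege, C.~Monteleoni and L.~Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.
\bibitem[Elek(2007)]{elek} G.~Elek. The combinatorial cost. \emph{L'Enseignement Math\'ematique}, 2007.
\bibitem[Garey and Johnson(1977)]{garey} M.~Garey and D.~Johnson. The rectilinear Steiner tree problem is NP-complete. \emph{SIAM J. Appl. Math.}, 1977.
\bibitem[Hinderer(2005)]{hinderer} K.~Hinderer. Lipschitz continuity of value functions in Markovian decision processes. \emph{Math. Methods Oper. Res.}, 2005.
\bibitem[Hutchcroft et~al.(2026)]{hrt} T.~Hutchcroft, O.~Rospuskova and O.~Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571, 2026.
\bibitem[Jin et~al.(2024)]{jin} R.~Jin, Z.~Chen, Y.~Lin, J.~Song and A.~Wierman. Approximate global convergence of independent learning in multi-agent systems. arXiv:2405.19811, 2024.
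\bibitem[Johnson et~al.(2023)]{johnson} E.~Johnson, C.~Pike-Burke and P.~Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381, 2023.
\bibitem[Ju and Lan(2024)]{ju} C.~Ju and G.~Lan. Strongly-polynomial time and validation analysis of policy gradient methods. arXiv:2409.19437, 2024.
\bibitem[Jung and Shah(2007)]{jung} K.~Jung and D.~Shah. Local algorithms for approximate inference in minor-excluded graphs. \emph{NeurIPS}, 2007.
\bibitem[Kakade(2001)]{kakade} S.~Kakade. A natural policy gradient. \emph{NeurIPS}, 2001.
\bibitem[Kearns and Koller(1999)]{kearns} M.~Kearns and D.~Koller. Efficient reinforcement learning in factored MDPs. \emph{IJCAI}, 1999.
\bibitem[Lin et~al.(2021)]{lin} Y.~Lin, G.~Qu, L.~Huang and A.~Wierman. Multi-agent reinforcement learning in stochastic networked systems. \emph{NeurIPS}, 2021.
\bibitem[Linial(1992)]{linial} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.}, 1992.
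\bibitem[Mendel and Naor(2007)]{mendel} M.~Mendel and A.~Naor. Ramsey partitions and proximity data structures. \emph{J. Eur. Math. Soc.}, 2007.
\bibitem[Oliehoek et~al.(2015)]{oliehoek} F.~Oliehoek, M.~Spaan and S.~Witwicki. Factored upper bounds for multiagent planning problems under uncertainty with non-factored value functions. \emph{IJCAI}, 2015.
\bibitem[Peretz and Kraizberg(2026)]{peretz} R.~Peretz and D.~Kraizberg. Entropy bounds for local coordination and graph amenability. arXiv:2606.01963, 2026.
\bibitem[Qu et~al.(2020)]{qu20} G.~Qu, Y.~Lin, A.~Wierman and N.~Li. Scalable multi-agent reinforcement learning for networked systems with average reward. \emph{NeurIPS}, 2020.
\bibitem[Qu et~al.(2022)]{qu22} G.~Qu, A.~Wierman and N.~Li. Scalable reinforcement learning for multiagent networked systems. \emph{Operations Research}, 2022.
\bibitem[Vieillard et~al.(2020)]{vieillard} N.~Vieillard, T.~Kozuno, B.~Scherrer, O.~Pietquin, R.~Munos and M.~Geist. Leverage the average: an analysis of KL regularization in reinforcement learning. \emph{NeurIPS}, 2020.
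\bibitem[Wang et~al.(2026)]{wang} D.~Wang, P.~Dai, W.~Yu and W.~Ren. Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces. arXiv:2607.18554, 2026.
\bibitem[Xiao(2022)]{xiao} L.~Xiao. On the convergence rates of policy gradient methods. \emph{JMLR}, 2022.
\bibitem[Zhang et~al.(2023)]{zhang23} Y.~Zhang, G.~Qu, P.~Xu, Y.~Lin, Z.~Chen and A.~Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2023. arXiv:2211.17116.
\bibitem[Zhang et~al.(2026)]{zhang26} Y.~Zhang, Y.~Murthy, L.~Shi and A.~Wierman. Finite-sample convergence in networked average reward MARL: decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.
\end{thebibliography}

\newpage
\appendix

\section{Partition Examples}

\begin{proof}[Proof of Proposition \ref{prop:geometry}]
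For an $\alpha$-padded partition, $\Pr(j\notin B(k))\leq\alpha d(k,j)$. The first claim follows from $me^{-\beta m}\leq1/(e\beta)$.

\emph{Grids.} Intersect the grid with a uniformly shifted tiling of $\mathbb Z^D$ by cubes with $L=\lfloor r/D\rfloor+1$ points per side. The blocks have diameter at most $D(L-1)\leq r$. In each coordinate, an interval of length $2m$ is cut with probability at most $2m/L$. Hence $\Pr(N_k^m\not\subseteq B(k))\leq2Dm/L\leq2D^2m/r$.

\emph{Excluded minors.} By Theorem 3 of \citet{abraham} (arXiv version), there are universal constants $c_1,c_2>0$ such that these graphs have an $r$-bounded random partition with $\Pr(N_k^m\subseteq B(k))\geq2^{-c_1hm/r}$ for all $k$ and all $m\leq c_2r$. This partition is $\alpha$-padded with $\alpha=\max\{c_1h,1/c_2\}/r$.

\emph{General graphs.} We use the construction of \citet{ckr}, with the analysis of \citet{mendel}. Let $L=\lfloor r/2\rfloor\geq r/3$. Draw $l$ uniformly from $\{1,\dots,L\}$, and independently rank the agents uniformly at random. Each agent $k$ selects the top-ranked agent of $N_k^l$, and agents with the same selection form a block. This partition is $r$-bounded.

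If $l\geq m$ and the top-ranked agent of $N_k^{l+m}$ lies in $N_k^{l-m}$, then all of $N_k^m$ selects it. Given $l$, this has probability $|N_k^{l-m}|/|N_k^{l+m}|$. Using $1-y\leq\log(1/y)$, we get for $m\leq L$
\[
\Pr(N_k^m\not\subseteq B(k))\leq\frac mL+\frac1L\sum_{l=m}^L\log\frac{|N_k^{l+m}|}{|N_k^{l-m}|}\leq\frac{m(1+2\log n_r)}L,
\]
because at most $2m$ numerators survive the telescoping. For $m>L$ the last expression exceeds one.

\emph{Hyperfiniteness.} Let the degrees be at most $\Delta$, so that $n_m\leq(\Delta+1)^m$. Suppose that deleting at most $\epsilon K$ edges leaves components of size at most $M$, and take these as blocks. If $N_k^m\not\subseteq B(k)$, then $k$ is within distance $m$ of an endpoint of a deleted edge. Thus $\chi_r\leq2\epsilon(\Delta+1)^m+e^{-\beta m}$ for $r\geq M$. This is made arbitrarily small by choosing first $m$ and then $\epsilon$.

Conversely, a partition attaining $\chi_r$ has blocks of size at most $(\Delta+1)^r$. The expected number of edges between its blocks is at most $\frac12\Delta e^\beta K\chi_r$, so some realization cuts at most that many.
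\end{proof}

\section{Proof of Proposition \ref{prop:decay}}

\subsection{Preliminary Lemmas}

The first lemma collects two standard facts, versions of which appear in \citet{ar}.

\begin{lemma}
\label{lem:basic}
If $z$ and $z'$ agree outside $J$, then $TV(P_k(\cdot|z),P_k(\cdot|z'))\leq(C\1_J)_k$. Under Assumption \ref{ass:dobr}, for all $k$ and $t\geq0$,
\[
\sum_{j\in\K}e^{\beta d(k,j)}(C^t)_{kj}\leq\rho^t,\qquad\text{and hence}\qquad(C^t\1_J)_k\leq\rho^te^{-\beta d(k,J)}.
\]
\end{lemma}
\begin{proof}
For the first claim, change the coordinates in $J$ one at a time. The second is clear for $t=0$, and it follows by induction from
\[
\sum_je^{\beta d(k,j)}(C^{t+1})_{kj}\leq\sum_ie^{\beta d(k,i)}C_{ki}\sum_je^{\beta d(i,j)}(C^t)_{ij}.\qedhere
\]
\end{proof}

Call $v:\S_{B^+}\to\R$ \emph{regular} if $|v(x)-v(x')|\leq\Phi_B(\1_J)$ whenever $x$ and $x'$ agree outside $J$.

\begin{lemma}
\label{lem:coupling}
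Let $v$ be regular and $y\in[0,\infty)^\K$. Let $p$ and $p'$ be product distributions on $\S_{B^+}$ with $TV(p_i,p'_i)\leq y_i$ for all $i\in B^+$. Then $|\E_pv-\E_{p'}v|\leq\Phi_B(y)$.
\end{lemma}
\begin{proof}
Couple $X\sim p$ and $X'\sim p'$ through independent maximal couplings of the coordinates. The random set $J=\{i:X_i\neq X'_i\}$ satisfies $\E\1_J\leq y$ coordinatewise. By regularity, concavity and monotonicity,
\[
|\E_pv-\E_{p'}v|\leq\E\,\Phi_B(\1_J)\leq\Phi_B(\E\1_J)\leq\Phi_B(y).\qedhere
\]
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Proposition \ref{prop:decay}]
Let $\mathcal Tv(x)=\max_u\{R_B(x,u)+\gamma(P_Bv)(x,u)\}$ be the Bellman operator of $\M_B$. Let $v$ be regular, and let $x,x'$ agree outside $J$. For every $u$, the pairs $[x,u]$ and $[x',u]$ agree outside $J$. Lemmas \ref{lem:basic} and \ref{lem:coupling} give
\[
|(P_Bv)(x,u)-(P_Bv)(x',u)|\leq\Phi_B(C\1_J).
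\]
Also $|R_B(x,u)-R_B(x',u)|\leq|B\cap J|$. Both bounds are uniform in $u$, so
\[
|\mathcal Tv(x)-\mathcal Tv(x')|\leq|B\cap J|+\gamma\Phi_B(C\1_J)=\Phi_B(\1_J).
\]
Thus $\mathcal T$ preserves regularity. The zero function is regular, and therefore so is $V_B^\star=\lim_n\mathcal T^n0$. The second claim follows from Lemma \ref{lem:basic} by summing a geometric series.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:strong}}

We first reduce the error in the true network to quantities attached to single blocks. Define
\begin{align*}
g_B(x,u)&=V_B^\star(x)-Q_B^\star(x,u)\geq0,\\
E_B(s,a)&=F_B(s,a)-F_B([s_{B^+},a_B]).
\end{align*}

\begin{lemma}
\label{lem:transfer}
For every partition and every choice of maps $\widehat\pi_B:\S_{B^+}\to\A_B$,
\[
\norm{V^\star-V^{\widehat\pi}}\leq\frac1{(1-\gamma)K}\sum_B\Big(\max_xg_B(x,\widehat\pi_B(x))+2\norm{E_B}\Big).
\]
\end{lemma}
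\begin{proof}
By the definition of $P_B$, we have $Q_B^\star(x,u)=R_B(x,u)+F_B([x,u])$. Hence, for every global pair $(s,a)$,
\[
R_B(s_{B^+},a_B)+F_B(s,a)-V_B^\star(s_{B^+})=E_B(s,a)-g_B(s_{B^+},a_B).
\]
Evaluate this identity along the trajectory of an arbitrary policy $\pi$ in the true MDP, multiply by $\gamma^t$, take expectations and sum over $t$. Since $\E F_B(z(t))=\gamma\E V_B^\star(s_{B^+}(t+1))$, the left side telescopes, and
\[
\sum_{k\in B}V_k^\pi(s)-V_B^\star(s_{B^+})=\sum_{t\geq0}\gamma^t\,\E\big[E_B(z(t))-g_B(s_{B^+}(t),a_B(t))\big].
\]
For a globally optimal $\pi$, the right side is at most $\norm{E_B}/(1-\gamma)$, because $g_B\geq0$. For $\pi=\widehat\pi$, it is at least $-(\norm{E_B}+\max_xg_B(x,\widehat\pi_B(x)))/(1-\gamma)$. Subtract, sum over the blocks and divide by $K$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:strong}]
Let $\widehat V_B^\star$ and $\widehat Q_B^\star$ be the optimal value function and Q-function of $\widehat\M_B$, and set
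\[
G_B=\max_x\{\widehat V_B^\star(x)-\widehat Q_B^\star(x,\widehat\pi_B(x))\}.
\]
Since $\norm{\widehat V_B^\star-V_B^\star}\leq\norm{\widehat Q_B^\star-Q_B^\star}$, Lemma \ref{lem:transfer} gives
\begin{equation}
\label{eq:split}
(1-\gamma)\,\E\norm{V^\star-V^{\widehat\pi}}\leq\E\Big[\frac1K\sum_B\Big(G_B+2\norm{\widehat Q_B^\star-Q_B^\star}+2\norm{E_B}\Big)\Big].
\end{equation}
We bound the three terms in turn.

\paragraph{Term 1}
Fix a block and work in $\widehat\M_B$. Abbreviate $\pi_B^{(t)},Q_B^{(t)},q_B^{(t)}$ to $\pi_t,Q_t,q_t$. Let $\langle\cdot,\cdot\rangle$ denote the inner product over actions at a fixed state, and set $V_t=\langle\pi_t,Q_t\rangle$ and $\zeta_t=\norm{q_t-Q_t}$. For $t\geq1$, let $\Lambda_t=\sum_{i<t}\eta_i=2^{t-1}\eta$ and $\bar q_t=\theta_B^{(t)}/\Lambda_t$. Then $\bar q_1=q_0$ and $\bar q_{t+1}=(\bar q_t+q_t)/2$. We track
\[
o_t=\max_{x,u}(\bar q_t-Q_t),\qquad\sigma_t=\max_{x,u}(\widehat Q_B^\star-\bar q_t)+\frac{\log|\A_B|}{\Lambda_t}.
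\]

We have $\pi_{t+1}\propto\pi_te^{\eta_tq_t}$, and exponential tilting by $q_t$ does not decrease the mean of $q_t$. Hence $\langle\pi_{t+1},Q_t\rangle\geq V_t-2\zeta_t$, and
\[
V_{t+1}-V_t\geq\langle\pi_{t+1},Q_{t+1}-Q_t\rangle-2\zeta_t\geq\gamma\min_x(V_{t+1}-V_t)-2\zeta_t .
\]
It follows that $V_{t+1}\geq V_t-2\zeta_t/(1-\gamma)$ and $Q_{t+1}\geq Q_t-2\gamma\zeta_t/(1-\gamma)$. Therefore
\begin{equation}
\label{eq:o}
o_1\leq\frac{2\zeta_0}{1-\gamma},\qquad o_{t+1}\leq\frac{o_t+\zeta_t}2+\frac{2\gamma\zeta_t}{1-\gamma}\leq\frac{o_t}2+\frac{2\zeta_t}{1-\gamma}.
\end{equation}

The distribution $\pi_t\propto e^{\Lambda_t\bar q_t}$ maximizes $\Lambda_t\langle\pi,\bar q_t\rangle$ plus the entropy of $\pi$. Thus $\langle\pi_t,\bar q_t\rangle\geq\max_u\bar q_t-\log|\A_B|/\Lambda_t$, which gives $V_t\geq\widehat V_B^\star-\sigma_t-o_t$. Consequently $\widehat Q_B^\star-q_t\leq\gamma(\sigma_t+o_t)+\zeta_t$. Since $\Lambda_{t+1}=2\Lambda_t$, we obtain
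\begin{equation}
\label{eq:sigma}
\sigma_{t+1}\leq\frac{1+\gamma}2\,\sigma_t+\frac{\gamma o_t+\zeta_t}2,\qquad\sigma_1\leq\frac{2|B|}{1-\gamma}+\zeta_0 .
\end{equation}
The bound on $\sigma_1$ uses that the block rewards lie in $[0,|B|]$ and that $\log|\A_B|\leq|B|\eta/(1-\gamma)$.

Finally, $\widehat u=\widehat\pi_B(x)$ maximizes $\bar q_T(x,\cdot)$, so
\[
\widehat Q_B^\star(x,\widehat u)\geq Q_T(x,\widehat u)\geq\max_u\bar q_T(x,u)-o_T\geq\widehat V_B^\star(x)-\sigma_T-o_T .
\]
That is, $G_B\leq\sigma_T+o_T$.

The recursions \eqref{eq:o} and \eqref{eq:sigma} are linear, so we may apply $\E\frac1K\sum_B$ to them. Denote the resulting averages by $\bar o_t$ and $\bar\sigma_t$. By induction, $\bar o_t\leq4\eeval/(1-\gamma)$. The additive term in the averaged form of \eqref{eq:sigma} is then at most $2\eeval/(1-\gamma)$, and a second induction gives
\[
\bar\sigma_t\leq\frac2{1-\gamma}\Big(\frac{1+\gamma}2\Big)^{t-1}+\frac{4\eeval}{(1-\gamma)^2}.
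\]
Hence
\begin{equation}
\label{eq:term1}
\E\Big[\frac1K\sum_BG_B\Big]\leq\frac2{1-\gamma}\Big(\frac{1+\gamma}2\Big)^{T-1}+\frac{8\eeval}{(1-\gamma)^2}.
\end{equation}

\paragraph{Term 2}
The estimated model need not satisfy Assumption \ref{ass:dobr}, so we use only the regularity of $V_B^\star$. Write
\[
\widehat Q_B^\star-Q_B^\star=(\widehat R_B-R_B)+\gamma(\widehat P_B-P_B)V_B^\star+\gamma\widehat P_B(\widehat V_B^\star-V_B^\star).
\]
Let $\delta=(\delta_k)_{k\in\K}\in[0,1]^\K$. Proposition \ref{prop:decay} and Lemma \ref{lem:coupling} give
\[
(1-\gamma)\norm{\widehat Q_B^\star-Q_B^\star}\leq\sum_{k\in B}\delta_k+\gamma\Phi_B(\delta)\leq2\Phi_B(\delta).
\]
For every partition, $\sum_B\Phi_B=\Phi_\K$. By Jensen's inequality and Lemma \ref{lem:basic},
\[
\E\,\Phi_\K(\delta)\leq\Phi_\K(\estat\1_\K)\leq K\sum_{t\geq0}\gamma^t\min\{1,\rho^t\estat\}.
\]
Let $\tau\in(0,1]$ satisfy $\gamma\rho^\tau<1$. Since $\min\{1,y\}\leq y^\tau$ for $y\geq0$,
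\begin{equation}
\label{eq:term2}
\E\Big[\frac1K\sum_B\norm{\widehat Q_B^\star-Q_B^\star}\Big]\leq\frac{2\,\estat^\tau}{(1-\gamma)(1-\gamma\rho^\tau)}.
\end{equation}

\paragraph{Term 3}
If $z$ and $z'$ agree outside $J$, then Proposition \ref{prop:decay} and Lemmas \ref{lem:basic} and \ref{lem:coupling} give
\begin{equation}
\label{eq:F}
|F_B(z)-F_B(z')|\leq\gamma\Phi_B(C\1_J)=\sum_{k\in B}\sum_{t\geq1}\gamma^t\min\{1,(C^t\1_J)_k\}.
\end{equation}
The pairs $(s,a)$ and $[s_{B^+},a_B]$ agree on $B$. Writing $Y_{k,t}=(C^t\1_{\K\setminus B(k)})_k$, we get
\[
\bar E:=\E\Big[\frac1K\sum_B\norm{E_B}\Big]\leq\sum_{t\geq1}\gamma^t\,\frac1K\sum_k\E\min\{1,Y_{k,t}\}.
\]
We bound $\bar E$ in three ways. First, by Lemma \ref{lem:basic},
\[
\E Y_{k,t}=\sum_j(C^t)_{kj}\Pr(j\notin B(k))\leq\rho^t\max_je^{-\beta d(k,j)}\Pr(j\notin B(k)).
\]
Averaging over $k$, and using $\min\{1,y\}\leq y^\tau$ and Jensen's inequality,
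\begin{equation}
\label{eq:term3a}
\bar E\leq\frac{\gamma\rho^\tau}{1-\gamma\rho^\tau}\,\chi(\B)^\tau .
\end{equation}

Second, suppose that $\gamma\rho<1$. The pairs $(s,(a_B,a^0_{\K\setminus B}))$ and $[s_{B^+},a_B]$ agree on $B^+$, and agents outside $B^+$ are at distance at least $w+1$ from $B$. By the triangle inequality, \eqref{eq:F} and Lemma \ref{lem:basic},
\begin{equation}
\label{eq:term3b}
\bar E\leq\eext+\Gamma e^{-\beta(w+1)}.
\end{equation}

Third, suppose that $\rho\geq1$ and that $\B$ is $\alpha$-padded. Let $D_k=d(k,\K\setminus B(k))$, with $D_k=\infty$ if $B(k)=\K$. Then $Y_{k,t}\leq\rho^te^{-\beta D_k}$, and $\Pr(D_k\leq y)\leq\alpha y$ for all real $y\geq0$. Thus
\[
\E\min\{1,Y_{k,t}\}\leq\int_0^1\Pr\Big(D_k\leq\frac{t\log\rho-\log v}\beta\Big)dv\leq\frac\alpha\beta(t\log\rho+1).
\]
Since $\sum_{t\geq1}t\gamma^t\leq(1-\gamma)^{-2}$,
\begin{equation}
\label{eq:term3c}
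\bar E\leq\frac{\alpha(1+\log\rho)}{\beta(1-\gamma)^2}.
\end{equation}

Substituting \eqref{eq:term1}, \eqref{eq:term2}, \eqref{eq:term3a} and \eqref{eq:term3b} into \eqref{eq:split}, with $\tau=1$, proves Theorem \ref{thm:main}. Substituting \eqref{eq:term1}, \eqref{eq:term2}, \eqref{eq:term3a} and \eqref{eq:term3c} proves Theorem \ref{thm:strong}.
\end{proof}

\section{Statistical Error}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
Fix $k$. For each value $v$ of $z_{N_k^\ell}$, let $\bar P(\cdot|v)=\E_\nu[P_k(\cdot|z)\,|\,z_{N_k^\ell}=v]$. By convexity of $TV$ and Lemma \ref{lem:basic}, for every $z$,
\[
TV\big(P_k(\cdot|z),\bar P(\cdot|z_{N_k^\ell})\big)\leq\sum_{j\notin N_k^\ell}C_{kj}\leq\rho e^{-\beta(\ell+1)}.
\]
The sum is zero if $P_k$ depends only on $z_{N_k^\ell}$.

Let $m_v$ be the number of samples with $z_{N_k^\ell}=v$. Set $X_v=TV(\widehat P_k(\cdot|v),\bar P(\cdot|v))$ if $m_v>0$ and $X_v=1$ otherwise, and let $X=\max_vX_v$. If $X<1$, then every $v$ has been observed and $\widehat R_k=R_k$. In all cases, therefore, $\delta_k\leq X+\sum_{j\notin N_k^\ell}C_{kj}$.

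Given $m_v$, the corresponding next states are independent draws from $\bar P(\cdot|v)$. Let $y\in[0,1]$. Hoeffding's inequality and a union bound over subsets of $\S_k$ give $\Pr(X_v^2>y\,|\,m_v)\leq2^Se^{-2m_vy}$, which also holds when $m_v=0$. Since $m_v$ is binomial and $1-e^{-2y}\geq y/2$,
\[
\E e^{-2m_vy}\leq\exp\big(-N\nu_\ell(1-e^{-2y})\big)\leq e^{-N\nu_\ell y/2}.
\]
There are at most $1/\nu_\ell$ values of $v$, so
\[
\E X^2\leq\int_0^\infty\min\Big\{1,\frac{2^S}{\nu_\ell}e^{-N\nu_\ell y/2}\Big\}dy=\frac{2\big(1+\log(2^S/\nu_\ell)\big)}{N\nu_\ell}.
\]
The claim follows from $\E X\leq\sqrt{\E X^2}$.
\end{proof}

\section{Lower Bounds}

\subsection{Proof of Theorem \ref{thm:lower}}

We build an MDP in which nearby agents are rewarded for reporting the same list of private labels. A local policy that often succeeds then defines a partition with small separation. We may assume that $\chi_r>0$.

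\paragraph{Weights}
Let $I=\{(k,j):1\leq d(k,j)\leq r+1\}$. For an $r$-bounded random partition, the maximum in Definition \ref{def:chi} is attained at some $j$ with $(k,j)\in I$. Indeed, $j=k$ contributes zero. If $d(k,j)>r+1$, there is an agent at distance exactly $r+1$ from $k$, which has a larger weight and never lies in $B(k)$. Hence
\[
\chi_r=\min_{\text{law of }\B}\ \max_\omega\ \frac1K\sum_{(k,j)\in I}\omega_{kj}e^{-\beta d(k,j)}\Pr(j\notin B(k)),
\]
where $\omega$ ranges over row-stochastic matrices supported on $I$. The objective is bilinear on a product of two polytopes. By the minimax theorem there is an $\omega$ such that, with $m_{kj}=\omega_{kj}e^{-\beta d(k,j)}$, every deterministic $r$-bounded partition satisfies
\begin{equation}
\label{eq:dual}
\frac1K\sum_{(k,j)\in I}m_{kj}\1\{j\notin B(k)\}\geq\chi_r .
\end{equation}
Note that $\sum_jm_{kj}\leq1$ for every $k$.

\paragraph{The MDP}
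Let $p=\min\{\rho,2\}/2$ and $M=\lceil4n_{2r+1}/\chi_r\rceil$. The state of agent $k$ consists of a label $y_k\in\{1,\dots,M\}$ and a flag $f_k\in\{0,1\}$, and its reward is $1-f_k$. Its action is a map $a_k:N_k^{2r+1}\to\{1,\dots,M\}$, whose value at $i$ we write $a_k[i]$.

Call $(k,j)\in I$ \emph{consistent} if $a_k[k]=y_k$, $a_j[j]=y_j$, and $a_k$ and $a_j$ coincide on the intersection of their domains. This relation is symmetric and depends only on $(z_k,z_j)$. Under $P_k$, the next label is uniform and, independently, the next flag equals one with probability
\[
p\sum_{j:(k,j)\in I}m_{kj}\1\{(k,j)\text{ is inconsistent}\}.
\]
Then $C_{kk}\leq p$, and $C_{kj}\leq pm_{kj}$ for $j\neq k$. So $\sum_je^{\beta d(k,j)}C_{kj}\leq2p\leq\rho$, and Assumption \ref{ass:dobr} holds.

Under $\mu$, the labels are independent and uniform and the flags are zero. The policy $a_k[i]=y_i$ never raises a flag, so $V^\star(\mu)=1/(1-\gamma)$.

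\paragraph{From a local policy to a partition}
Fix an $r$-local policy and a time $t$. The labels at time $t$ are independent and uniform, and they are independent of the current flags, the past and the seed. Thus $a_j$ is independent of $y_k$ whenever $d(k,j)>r$. Call $k$ \emph{guessed} if $a_j[k]=y_k$ for some $j$ with $r<d(k,j)\leq2r+1$. By a union bound,
\[
\Pr(k\text{ is guessed})\leq n_{2r+1}/M\leq\chi_r/4 .
\]

Let $H$ be the graph of consistent pairs. We claim that, if $k$ is not guessed, its component in $H$ lies in $N_k^r$. Otherwise, there is a path $k=j_0,j_1,\dots,j_l$ in $H$ on which $j_l$ is the first agent outside $N_k^r$. Its last step has length at most $r+1$, so $d(k,j_l)\leq2r+1$. Hence $k$ belongs to the domain of every $a_{j_i}$, and consistency gives
\[
a_{j_l}[k]=\dots=a_{j_0}[k]=y_k .
\]
So $k$ is guessed, a contradiction.

Make each guessed agent a singleton, and group the other agents according to their component in $H$. By the claim, this partition is $r$-bounded. If it separates a pair $(k,j)\in I$, then the pair is inconsistent or one of its members is guessed. Taking expectations in \eqref{eq:dual},
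\[
\chi_r\leq\frac1K\sum_{(k,j)\in I}m_{kj}\Pr\big((k,j)\text{ is inconsistent}\big)+\frac{\chi_r}2 .
\]
Therefore $\frac1K\sum_k\Pr(f_k(t+1)=1)\geq p\chi_r/2$ for every $t\geq0$. Multiplying by $\gamma^{t+1}$ and summing gives
\[
V^\star(\mu)-V^\pi(\mu)\geq\frac{\gamma p\,\chi_r}{2(1-\gamma)},
\]
which is the stated bound.\qed

\subsection{Proof of Proposition \ref{prop:binary}}

Write $j\sim k$ for adjacent agents, and let $\A_k=\{-1,1\}$. The state of agent $k$ consists of signs $(y_{kj})_{j\sim k}$ and a flag $f_k\in\{0,1\}$, and its reward is $1-f_k$. Under $P_k$, all next signs equal one, and the next flag equals one with probability
\[
\frac p\Delta\,\big|\{j\sim k:a_ka_j\neq y_{kj}\}\big|.
\]
Then $C_{kk}\leq p$ and $C_{kj}\leq p/\Delta$ for $j\sim k$, so Assumption \ref{ass:dobr} holds.

Under $\mu$, the flags are zero and $y_{kj}=\xi_k\xi_j$, where the $\xi_k$ are independent uniform signs. As $\G$ is connected, a centralized policy can recover $\xi$ up to a global sign. By playing that vector at time zero and the all-ones vector afterwards, it never raises a flag.

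Fix an $r$-local policy and let $J=\{k:a_k(0)=\xi_k\}$. At time zero, $a_ka_j\neq y_{kj}$ holds exactly on the edges of $\partial J$. Counting only the flags at time one,
\begin{equation}
\label{eq:cut}
V^\star(\mu)-V^\pi(\mu)\geq\frac{2\gamma p}{\Delta K}\,\E|\partial J| .
\end{equation}

Let $m=2r+3$ and $d(k,j)\geq m$, so that $N_k^{r+1}$ and $N_j^{r+1}$ are disjoint. Negating $\xi$ on $N_k^{r+1}$ preserves its law. It changes $\xi_k$, and it changes none of $a_k(0)$, $a_j(0)$ and $\xi_j$. Hence $J$ contains exactly one of $k$ and $j$ with probability $1/2$.

On the grid, $\Delta=2D$, and there are $Dn^{D-1}(n-m)\geq DK/2$ axis-parallel segments of length $m$. Each contains an edge of $\partial J$ with probability at least $1/2$, and each edge lies in at most $m$ of them. So $\E|\partial J|\geq DK/(4m)$, and \eqref{eq:cut} gives the first claim.

If $K\geq2n_{2r+2}$, at least $K^2/4$ unordered pairs are at distance $m$ or more. Thus $\E[|J|(K-|J|)]\geq K^2/8$. The expansion hypothesis gives $|\partial J|\geq h|J|(K-|J|)/K$. So $\E|\partial J|\geq hK/8$, and \eqref{eq:cut} gives the second claim.\qed

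\subsection{Computational Hardness}
\label{app:hard}

Let $\G$ be planar with maximum degree three. Take $\S_k=\A_k=\{0,1\}$, $R_k=s_k$ and $P_k(1|s,a)=p\,a_k\prod_{j\sim k}(1-a_j)$, for a fixed rational $p$ with $0<p\leq\min\{1,\rho/(1+3e^\beta)\}$. Assumption \ref{ass:dobr} holds. For every action, the agents with $P_k(1|s,a)=p$ form an independent set, and every independent set arises in this way. Hence $V^\star(0)$ equals $\gamma p/((1-\gamma)K)$ times the independence number of $\G$. Computing this number is NP-hard on such graphs \citep{garey}, and it is determined by any approximation of $V^\star(0)$ within $\gamma p/(3(1-\gamma)K)$.

\end{document}
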